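# A Short Proof of the QPTAS for the General Scheduling Problem with Identical Release Dates

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the General Scheduling Problem (GSP), each job pays its own non-decreasing function of its completion time, and we look for a single-machine schedule of minimum total cost. Antoniadis, Hoeksma, Meißner, Verschae, and Wiese (ICALP 2017) gave a QPTAS for GSP with identical release dates and for generalized UFP-Cover, assuming that the input numbers are quasi-polynomially bounded integers. Their algorithm guesses trees of nested profiles and recurses on subproblems that depend on each other.

We give a short, self-contained proof of the same theorem. Our recursion guesses only which jobs are active at the middle time point, and this leaves two independent instances of the same problem. A knapsack dynamic program lists the candidates for the guess, and one exchange argument shows that the list suffices.

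## 1 Introduction

An instance of the General Scheduling Problem (GSP) with identical release dates consists of a set $J$ of $n$ jobs, all available at the same time, which we take to be $0$. Job $j$ has a positive integer processing time $p_j$ and a non-decreasing cost function $f_j$ with values in $\mathbb N_0\cup\{\infty\}$. We want a schedule on one machine whose completion times $C_j$ minimize $\sum_j f_j(C_j)$. Neither preemption nor idle time helps, so a schedule is just an ordering of the jobs.

The problem is strongly NP-hard, already for weighted tardiness [7]. Antoniadis et al. [1] proved that it has a quasi-polynomial time approximation scheme (QPTAS) if all input numbers are integers bounded by $2^{\mathrm{polylog}(n)}$. We give a simpler proof of their theorem.

### 1.1 General Scheduling Problem and generalized UFP-Cover

As in [1, 4], we work with a covering problem. All times are integers. An instance of *generalized UFP-Cover* has a horizon $[a,b)$, initially $[0,T)$, and a demand $D_t$ for each $t\in[a,b)$. Each job $j$ has a positive integer size $p_j$, a *window* $[r_j,d_j]\subseteq[a,b]$, and a non-decreasing cost function $f_j\colon[r_j,d_j]\to\mathbb N_0$.

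An *assignment* $C$ gives each job an end time $C_j\in[r_j,d_j]$. The job is then *active* during $[r_j,C_j)$, and it is *used* if $C_j>r_j$. For an assignment of any set of jobs, write

$$\operatorname{cost}(C)=\sum_j f_j(C_j),\qquad \operatorname{cov}(C,t)=\sum_{j:\ r_j\le t<C_j}p_j .$$

A *solution* is an assignment of all jobs with $\operatorname{cov}(C,t)\ge D_t$ for every $t\in[a,b)$. We look for a solution of minimum cost, and denote this cost by $\mathrm{OPT}$.

In [1], a job is a sequence of consecutive parts, of which one buys a prefix. To pass to our notation, let $f_j(t)$ be the cost of the shortest prefix that ends at $t$ or later. Ordinary UFP-Cover is the case of one part per job.

### 1.2 Our Contribution

We reprove the main result of [1], Theorem 8 there: for quasi-polynomially bounded integer inputs, both GSP with identical release dates and generalized UFP-Cover admit a QPTAS (Theorem 6 below). No outside result is used as a black box.

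Let $t_M$ be the middle of the horizon. Suppose we knew the set $S$ of jobs active at $t_M$. What these jobs cover before $t_M$ does not depend on their end times, so they can be handed to the right half. The other jobs that could have covered $t_M$ go to the left half. The two halves are then independent. It therefore suffices to find a short list of sets $S$, one of which belongs to a near-optimal solution.

To find it, we consider a group of jobs with similar sizes and costs. In an optimal solution, we extend a few jobs of the group that end by time $t_M$. This creates a surplus on an interval $[\sigma,\tau)$ around $t_M$. It also ensures that no job of the group ends before $\sigma$, and that every job whose window reaches beyond $\tau$ is active at $t_M$. For the remaining jobs only $[\sigma,\tau)$ matters. There, thanks to the surplus, any cheapest assignment with the correct coarse profile will do. We compute one, record which jobs it makes active at $t_M$, and discard its end times.

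The last step is the source of the simplification: the profile serves only to name the set $S$, and no subproblem has to respect it. We thus avoid the following ingredients of [1]:

- the trees of subprofiles;
- the counting constraints that are passed to left subproblems and refined there;
- the dependence of the right subproblem on the solution of the left one;
- the truncation of that solution, and the argument that it can be extended again.

If $U$ bounds $n$ and the input numbers, our running time is $2^{2^{O(1/\varepsilon)}\log^5U}$. In particular, the power of the logarithm does not depend on $\varepsilon$.

### 1.3 Other related work

Recursing at the midpoint, grouping by size and cost, and guessing step profiles go back to the QPTAS of Bansal, Chakrabarti, Epstein, and Schieber [3] for the packing version of UFP. Höhn, Mestre, and Wiese [6] adapted this scheme to ordinary UFP-Cover. From them we take the aim of dominating the optimum group by group, the enumeration for groups with few selected jobs, and the use of a few extreme jobs to absorb the error of a profile.

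Two ideas come from [1]. One is the reduction to jobs with a bounded cost ratio (Lemma 3 there). The other is the observation that, after a greedy choice of extra jobs, all jobs reaching beyond some threshold are active at $t_M$ (proof of Lemma 6 there).

For arbitrary release dates and quasi-polynomially bounded processing times, Armbruster, Rohwedder, and Wiese [2] give a quasi-polynomial time $(2+\varepsilon)$-approximation, and a QPTAS for weighted tardiness. They also cut jobs by a shifting argument, extend an optimal solution to create slack, and hand certain jobs entirely to one side. Their general algorithm adds artificial covering constraints to the subproblems and loses a factor $2$ on some jobs. Our recursion does neither, but it treats only identical release dates.

In polynomial time, a $(4+\varepsilon)$-approximation is known for identical release dates [5].

## 2 QPTAS for GSP with identical release dates

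We assume that $1/\varepsilon$ is an integer and that a solution of finite cost exists. Let $U\ge2$ bound the number of jobs, their total size, the length of the horizon, the demands, and all finite costs. For quasi-polynomially bounded inputs we can take $U=2^{\mathrm{polylog}(n)}$, so we can afford to tabulate the cost functions.

We begin with the covering formulation of Bansal and Pruhs [4].

**Lemma 1.** *GSP with identical release dates reduces to generalized UFP-Cover with no loss in the approximation ratio.*

*Proof.* Let $T=\sum_jp_j$ and $D_t=T-t$. Let $r_j=0$, and let $d_j$ be the last time $t\le T$ with $f_j(t)<\infty$. An assignment is a solution exactly if, for every $t$, the jobs with $C_j\le t$ have total size at most $t$. The completion times of any ordering of finite cost have this property. Conversely, given a solution $C$, order the jobs by non-decreasing $C_j$. Then each job $j$ finishes by time $C_j$. ∎

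Set $R=2^{1/\varepsilon}$. We call an instance *balanced* if each job $j$ has a *weight* $w_j>0$ such that

$$w_j\le f_j(t)\le Rw_j\qquad\text{for all } r_j<t\le d_j,$$

and there are only $O(\log U)$ distinct weights. Shrinking windows and deleting jobs keep an instance balanced.

**Lemma 2.** *From an instance of generalized UFP-Cover we can construct $1/\varepsilon$ balanced instances, each in time $U^{O(1)}$, such that:*

*(a) any solution of any of them yields a solution of the original instance of no larger cost;*

*(b) one of them has a solution of cost at most $(1+2\varepsilon)\mathrm{OPT}$.*

*Here we normalize the original costs to $f_j(r_j)=0$.*

The normalization is harmless, since subtracting the constant $f_j(r_j)$ from $f_j$ only makes approximation harder.

*Proof.* For each $s\in\{0,\dots,1/\varepsilon-1\}$ we build one instance, with weights from $W_s=\{2^sR^i: i\in\mathbb Z\}$. For a job $j$ and a time $t\in[r_j,d_j)$, call $f_j(t+1)$ the *price* of $t$.

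The times of price $0$ form a possibly empty interval $[r_j,z_j)$. We lower their demands by $p_j$. For each $w\in W_s$, the times with price in $[w,Rw)$ form an interval $[r,d)$. If it is non-empty, we create a new job, a *piece* of $j$, with size $p_j$, window $[r,d]$, and weight $w$. The piece costs $0$ if it is unused, and $f_j(t)$ if it ends at $t>r$. The pieces replace the original jobs. Positive prices lie in $[1,U]$, so $O(\log U)$ weights occur and the instance is balanced.

(a) Give $j$ the end time of its last used piece, or $z_j$ if there is none. Then $j$ costs no more than its pieces. It is active on $[r_j,z_j)$ and wherever one of its pieces is. These intervals are disjoint, so the original demands are covered.

(b) Let $C$ be optimal, and make each piece of $j$ active on $[r,d)\cap[r_j,C_j)$. This is a solution. If any piece of $j$ is used, the last one costs $f_j(C_j)$. An earlier piece of weight $w$ costs less than $Rw$, which is an element of $W_s$ and is at most $f_j(C_j)$. So the earlier pieces together cost at most

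$$\sum_{\theta\in W_s,\ \theta\le f_j(C_j)}\theta .$$

The sets $W_s$ partition the powers of two. Summed over all $s$, these bounds therefore give at most $2f_j(C_j)$. Summing over $j$ and averaging over $s$, we find an $s$ whose total extra cost is at most $2\varepsilon\,\mathrm{OPT}$. ∎

From now on the instance is balanced. We enlarge $U$ polynomially so that it also bounds the new instance, and we fix

$$L=\lfloor\log_2T\rfloor+1,\qquad \delta=\varepsilon/L,\qquad k=8R/\delta .$$

### 2.1 Profiles and grouping of jobs

Consider a balanced instance with a non-empty horizon $[a,b)\subseteq[0,T)$. Let $t_M=\lfloor(a+b)/2\rfloor$ and $J_M=\{j: r_j\le t_M<d_j\}$. Only jobs of $J_M$ can be active at $t_M$, and such a job is active there exactly if $C_j>t_M$.

We partition $J_M$ into $O(\log^2U)$ *groups*. The jobs of a group have a common weight $w$ and sizes in $[p,2p)$ for a common power of two $p$. Fix a group $G$.

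A *profile* $P$ consists of breakpoints $x_0<x_1<\dots<x_\ell$ in $[a,b]$, where $1\le\ell\le2k+9$, and heights $v_1,\dots,v_\ell\in\{0,\dots,U\}$. Let $F=\{j\in G: d_j\le x_\ell\}$. An assignment of $F$ *realizes* $P$ if

- all its end times are at least $x_0$, and
- for each $i$, the jobs that are active throughout $[x_{i-1},x_i)$ have total size $v_i$.

For each realizable profile $P$, choose any cheapest assignment $C^P$ that realizes it, and put

$$S_P=(G\setminus F)\ \cup\ \{j\in F: C^P_j>t_M\}.$$

The *candidates* of $G$ are the sets $S_P$, the set $G$ itself, and all subsets of $G$ with at most $k$ jobs.

**Lemma 3.** *A group has $U^{O(k)}$ candidates, and they can be listed in time $U^{O(k)}$.*

*Proof.* There are $U^{O(k)}$ profiles and $U^{O(k)}$ subsets with at most $k$ jobs, so we only need to compute $C^P$. An end time $t\in[\max(r_j,x_0),d_j]$ for job $j$ contributes a vector $u(j,t)\in\{0,p_j\}^\ell$ to the heights. Number the jobs of $F$ as $1,2,\dots$, and let $B(j,v)$ be the least cost at which the first $j$ jobs contribute exactly $v\in\{0,\dots,U\}^\ell$. Then

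$$B(j,v)=\min_t\ \bigl(f_j(t)+B(j-1,\,v-u(j,t))\bigr).$$

Here $B(0,0)=0$, while the other entries with $j=0$ and all entries with a negative coordinate are $\infty$. The table has $U^{O(k)}$ entries. ∎

### 2.2 Existence of a good candidate

The next lemma is the core of the proof. The demands play no role in it.

**Lemma 4.** *For every assignment $C$ of a group $G$ there is an assignment $C'$ of $G$ such that*

*(i) $\operatorname{cost}(C')\le(1+\delta)\operatorname{cost}(C)$;*

*(ii) $\operatorname{cov}(C',t)\ge\operatorname{cov}(C,t)$ for every $t$;*

*(iii) the jobs active at $t_M$ under $C'$ form a candidate of $G$.*

*Proof.* Let $N$ be the number of jobs used by $C$, so that $\operatorname{cost}(C)\ge Nw$. If $N\le k$, take $C'=C$. Otherwise let $h=\lceil N/k\rceil\le2N/k$.

To *extend* a job $j$ means to change its end time to $d_j$. This never lowers the coverage. Extending up to $4h$ jobs raises the cost by at most

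$$4hRw\le(8R/k)\,Nw\le\delta\operatorname{cost}(C).\tag{1}$$

Call $j\in G$ *early* if $C_j\le t_M$. This includes the unused jobs. If fewer than $2h$ jobs are early, extend them all. Then all of $G$ is active at $t_M$, and we are done. So assume that at least $2h$ jobs are early.

**Creating a surplus.** Breaking ties arbitrarily, choose two sets, which may overlap:

- $H_1$ consists of the $2h$ early jobs with smallest $C_j$. Let $\sigma=\max_{j\in H_1}C_j$.
- $H_2$ consists of the $2h$ early jobs with largest $d_j$. Let $\tau=\min_{j\in H_2}d_j$.

Then $\sigma\le t_M<\tau$. Let $\bar C$ arise from $C$ by extending all jobs of $H_1\cup H_2$. An extended job becomes newly active on $[C_j,d_j)$. This interval contains $[\sigma,t_M]$ if $j\in H_1$, and it contains $[t_M,\tau)$ if $j\in H_2$. Hence

$$\operatorname{cov}(\bar C,t)\ge\operatorname{cov}(C,t)+2hp\qquad\text{for all }t\in[\sigma,\tau).\tag{2}$$

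A job with $\bar C_j\le t_M$ is early and belongs to neither $H_1$ nor $H_2$. By the choice of these sets,

$$\bar C_j\le t_M\quad\Longrightarrow\quad \bar C_j\ge\sigma\ \text{ and }\ d_j\le\tau.\tag{3}$$

**Choosing the profile.** The assignment $\bar C$ uses at most $N+4h\le(k+4)h$ jobs. List the times $r_j$ and $\bar C_j$ of these jobs in sorted order, with repetitions, and mark every $h$-th entry. At most $2k+8$ entries are marked.

As breakpoints take $x_0=\sigma$, $x_\ell=\tau$, and the marked values between them, so that $\ell\le2k+9$. The entries strictly between two consecutive breakpoints are unmarked and consecutive in the list. There are thus fewer than $h$ of them.

Let $F=\{j\in G:d_j\le\tau\}$, and let $\bar C|_F$ be the restriction of $\bar C$ to $F$. Let $v_i$ be the total size of the jobs that $\bar C|_F$ keeps active throughout $[x_{i-1},x_i)$. This defines a profile $P$. By (3), no end time of $\bar C$ is smaller than $\sigma$, so $\bar C|_F$ realizes $P$.

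**The exchange.** Let $C'$ agree with $C^P$ on $F$ and with $\bar C$ on $G\setminus F$.

Since $\operatorname{cost}(C^P)\le\operatorname{cost}(\bar C|_F)$, claim (i) follows from (1).

By (3), all jobs of $G\setminus F$ are active at $t_M$. So the set of jobs active at $t_M$ under $C'$ is $S_P$, which proves (iii).

For (ii), first let $t\notin[\sigma,\tau)$. Under both $C^P$ and $\bar C$, every job of $F$ ends in $[\sigma,\tau]$. The same jobs of $F$ are therefore active at $t$ in both: those with $r_j\le t$ if $t<\sigma$, and none if $t\ge\tau$. Thus $\operatorname{cov}(C',t)=\operatorname{cov}(\bar C,t)\ge\operatorname{cov}(C,t)$.

Now let $t\in[x_{i-1},x_i)$. If $\bar C$ makes job $j$ active at $t$ but not throughout $[x_{i-1},x_i)$, then $r_j$ or $\bar C_j$ lies strictly between $x_{i-1}$ and $x_i$. There are fewer than $h$ such jobs, each of size less than $2p$. Hence

$$\operatorname{cov}(C^P,t)\ \ge\ v_i\ \ge\ \operatorname{cov}(\bar C|_F,t)-2hp .$$

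Adding the jobs of $G\setminus F$ and applying (2) gives $\operatorname{cov}(C',t)\ge\operatorname{cov}(\bar C,t)-2hp\ge\operatorname{cov}(C,t)$. ∎

### 2.3 Left and right subproblems

Let $S\subseteq J_M$ have total size at least $D_{t_M}$. It defines two balanced instances, in which the jobs keep their sizes, weights, and cost functions.

- The *left subproblem* has horizon $[a,t_M)$. It contains the jobs with $d_j\le t_M$, and the jobs of $J_M\setminus S$ with windows shrunk to $[r_j,t_M]$. Its demand at time $t$ is $D_t-\sum_{j\in S:\,r_j\le t}p_j$.
- The *right subproblem* has horizon $[t_M+1,b)$. It contains the jobs with $r_j>t_M$, and the jobs of $S$ with windows shrunk to $[t_M+1,d_j]$. Its demands are unchanged.

In the right subproblem an unused job may have positive cost. Neither the definition of a balanced instance nor the proof of Lemma 4 excludes this.

Every job belongs to exactly one subproblem. The jobs of the left subproblem cover nothing from $t_M$ on. At a time $t\le t_M$, the jobs of the right subproblem cover exactly $\sum_{j\in S:\,r_j\le t}p_j$ in the given instance, whatever their end times are. Consequently, *the solutions in which $S$ is the set of jobs active at $t_M$ are exactly the unions of a left solution and a right solution, and the costs add up.*

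**The algorithm.** If $a=b$, there are no demands and only one assignment, which we return. Otherwise:

1. List the candidates of each group.
2. For every choice of one candidate per group, let $S$ be their union (so $S=\emptyset$ if $J_M=\emptyset$). If $S$ has total size at least $D_{t_M}$, solve its two subproblems recursively. If neither call fails, combine the two solutions.
3. Return the cheapest solution found, or fail if there is none.

**Lemma 5.** *If a balanced instance has a solution and $b-a<2^i$, then the algorithm returns a solution of cost at most $(1+\delta)^i\,\mathrm{OPT}$.*

*Proof.* We use induction on $i$. The claim is clear if $a=b$, which covers $i=0$. Otherwise, apply Lemma 4 to the restriction of an optimal solution to each group, and leave the jobs outside $J_M$ unchanged. The result is a solution of cost at most $(1+\delta)\mathrm{OPT}$, and its set $S$ of jobs active at $t_M$ is tried in step 2.

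The two subproblems of this $S$ thus have solutions of total cost at most $(1+\delta)\mathrm{OPT}$. Both horizons have length at most $(b-a)/2<2^{i-1}$. By induction, the recursive calls return solutions of total cost at most $(1+\delta)^i\,\mathrm{OPT}$. ∎

**Theorem 6.** *For every $\varepsilon\in(0,1]$, generalized UFP-Cover and GSP with identical release dates have deterministic $(1+\varepsilon)$-approximation algorithms with running time $2^{2^{O(1/\varepsilon)}\log^5U}$ on integer inputs bounded by $U$ as above. In particular, both problems admit a QPTAS if all input values are quasi-polynomially bounded integers.*

*Proof.* By Lemma 1 it suffices to treat generalized UFP-Cover. Run the algorithm on each instance from Lemma 2, and convert the cheapest solution found. Since $T<2^L$, Lemmas 2 and 5 bound the approximation ratio by

$$(1+2\varepsilon)(1+\varepsilon/L)^L\le(1+2\varepsilon)^2\le1+8\varepsilon .$$

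Each call has $O(\log^2U)$ groups. By Lemma 3, both its own work and its number of recursive calls are $U^{O(k\log^2U)}$. The recursion has depth at most $L=O(\log U)$, and $k=8\cdot2^{1/\varepsilon}L/\varepsilon$. The total running time is therefore

$$U^{O(kL\log^2U)}=2^{2^{O(1/\varepsilon)}\log^5U}.$$

For an arbitrary $\varepsilon\in(0,1]$, run this procedure with $1/\lceil8/\varepsilon\rceil$ in place of $\varepsilon$. ∎
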